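# Fully-Scalable Massively Parallel Algorithm for k-Center with Outliers below Ratio 2

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the $k$-center problem with $z$ outliers (the $(k,z)$-center problem) in constant-dimensional Euclidean space, in the fully-scalable Massively Parallel Computation (MPC) model. We ask when ratio 2 can be beaten without extra centers. We show that, in every fixed dimension, there is only one obstruction: a polynomially long *chain* of optimal clusters, each of almost maximum diameter and almost exactly one diameter away from the next.

Our deterministic algorithm runs in $O(1)$ rounds with $O(n^\delta)$ local space. It opens at most $k$ centers and discards at most $(1+n^{-\Omega(\delta)})z$ points. Its ratio is $2-\epsilon$ unless every optimal clustering contains a chain of $n^{\Omega(\delta)}$ clusters, and is always at most $2+\epsilon$.

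The exception cannot be removed. Under the one-versus-two-cycles conjecture, any constant ratio below 2 in $\mathbb{R}^3$ needs $\Omega(\log n)$ rounds once chains of $n^{O(\delta)}$ clusters are allowed. We also show that if centers must be input points, any constant ratio below 2 is NP-hard already in the plane.

## Introduction

The $k$-center problem asks for $k$ balls of minimum common radius that cover a given point set. In the $(k,z)$-center problem (Charikar et al. 2001), $z$ points may be left uncovered. Both problems admit 2-approximations (Gonzalez 1985; Chakrabarty, Goyal, and Krishnaswamy 2016), which is optimal in general metrics.

The Euclidean case is less well understood. The hardness factors reported for the plane are 1.82 (Feder and Greene 1988) and 1.93 (see Bandyapadhyay, Friggstad, and Mousavi 2022). The best published polynomial-time ratio is still 2 (see Blank et al. 2026). Ratio $1+\epsilon$ is achievable in time exponential in roughly $k^{1-1/d}$ (Agarwal and Procopiuc 2002).

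An MPC algorithm is *fully scalable* if it works with local space $n^\delta$ for every constant $\delta>0$, however large $k$ and $z$ are. Coreset algorithms for $(k,z)$-center (Ceccarello, Pietracaprina, and Pucci 2019; de Berg, Biabani, and Monemizadeh 2023) do not qualify, because they gather $\Omega(k+z)$ points on one machine.

For $z=0$ and constant dimension, Bateni et al. (2021) and Coy, Czumaj, and Mishra (2023) gave fully-scalable algorithms with super-constant ratios and $k(1+o(1))$ centers. Czumaj et al. (2025) obtained two constant-round results: ratio $2+\epsilon$ with $k$ centers, and ratio $1+\epsilon$ with $(1+\epsilon)k$ centers.

With outliers, Wu et al. (2025) gave the first fully-scalable algorithm. It achieves ratio $O(\log^* n)$ in $O(\log\log n)$ rounds, using $k\widetilde O(\log n)/\epsilon$ centers and $(1+\epsilon)z$ outliers. It assumes that $z$ is large and that the outliers are far from the inliers.

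None of these fully-scalable algorithms goes below ratio 2 with $k$ centers, and none of these works shows that doing so is impossible.

### Our Contribution

Scale the optimal radius to 1. Two intersecting unit balls fit in one ball of radius $2-\epsilon$ unless they are nearly tangent. Even then, only a small cap is lost, and it can be passed to a neighboring ball. This passing continues for many steps only along a rigid configuration, which we call an $\epsilon$-chain (Definition 4). The algorithm builds on this observation in three steps.

- We keep a solution with unit balls and possibly more than $k$ centers. We freeze it near the walls of a shifted grid and reoptimize it inside the cells.
- Using Hall's theorem, we show that freezing a ball costs no extra center unless there is a long chain nearby, or a center nearby can be saved by enlarging the radius.
- We deduce a dichotomy. Either reoptimization shrinks the surplus of centers by a polynomial factor, or enlarged balls remove the whole surplus at once.

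**Theorem 1.** *Fix $d\ge1$, $\delta\in(0,1)$ and $\epsilon\in(0,0.09]$, and let $\gamma=\delta/(2d(d+3))$. There is a deterministic $O(1)$-round MPC algorithm for $(k,z)$-center in $\mathbb{R}^d$ with local space $O(n^\delta)$ and total space $O(n^{1+\delta})$. It opens at most $k$ centers and discards at most $(1+n^{-\gamma})z$ points. Its radius is*

1. *at most $(2-\epsilon)r^*$ if some optimal clustering has no $\epsilon$-chain of length $\lceil n^\gamma\rceil$;*
2. *at most $(2+\epsilon)r^*$ on every input.*

In particular, the outlier budget is met exactly when $z<n^\gamma$. For $d\ge3$, the next theorem shows that the chain length in part 1 is optimal up to a constant factor in the exponent.

**Theorem 2.** *Assume the one-versus-two-cycles conjecture, and fix $\epsilon>0$ and $\delta\in(0,1/4)$. Every $(2-\epsilon)$-approximation MPC algorithm for $(k,z)$-center in $\mathbb{R}^3$ with local space $O(n^\delta)$, polynomial total space and success probability $2/3$ needs $\Omega(\log n)$ rounds. This holds even if $2z$ points may be discarded. It also holds when $k=O(n^{4\delta})$, in which case every chain has length $O(n^{4\delta})$.*

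Theorem 1 places centers anywhere in $\mathbb{R}^d$, as in Czumaj et al. (2025). For centers chosen from the input, as in Wu et al. (2025), we show that the known ratio 2 is optimal.

**Theorem 3.** *For every $\epsilon>0$, it is NP-hard to approximate $(k,z)$-center in the plane within $2-\epsilon$ when centers must be input points, even if $2z$ points may be discarded.*

These results have three limits. First, Theorem 1 uses the unrestricted local computation of the MPC model. For chains of bounded length we also obtain a near-linear-time sequential algorithm (Corollary 12). Second, the outlier budget is slightly exceeded for large $z$. Third, we do not decide whether the chain condition is needed in the plane.

We use several known ideas:

- shifted grids (Hochbaum and Maass 1985), which Czumaj et al. (2025) combined with grid rounding in MPC;
- exchange graphs from geometric local search (Mustafa and Ray 2010; Chan and Har-Peled 2012);
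- list trimming from knapsack approximation (Ibarra and Kim 1975);
- wires of equally spaced points (Feder and Greene 1988), in both lower bounds.

Czumaj et al. (2026) also shrink a surplus of centers by a polynomial factor per step, for $k$-median and $k$-means, by a different method.

## Preliminaries

The input $P$ is a multiset of $n$ points with integer coordinates bounded by $\mathrm{poly}(n)$. We write $d(p,q)$ for Euclidean distance and $B(x,t)$ for the closed ball of radius $t$ around $x$. The optimal radius $r^*$ is the least $t$ such that $k$ balls of radius $t$ cover all but $z$ points. Hidden constants depend on $d$, $\delta$ and $\epsilon$.

An *optimal clustering* consists of centers $c_1,\dots,c_k$, a set $Z^*$ of $z$ outliers, and a partition of the remaining points into clusters $D_i\subseteq B(c_i,r^*)$. Points outside $Z^*$ are *inliers*. A cluster $D_i$ is *exposed* if one of its points is farther than $2.7r^*$ from every $c_j$ with $j\ne i$.

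**Definition 4.** An *$\epsilon$-chain of length $\ell$* is a sequence of $\ell$ distinct exposed clusters, with points $p_i,q_i$ in the $i$-th cluster, such that for all $i<\ell$,
$$d(q_i,p_{i+1})\le(2+\epsilon)r^*\qquad\text{and}\qquad d(p_i,p_{i+1})\ge(4-9\epsilon)r^*.$$

**Remark 5.** Chains are fragile. Since $d(p_i,q_i)\le2r^*$, the parallelogram law puts $p_{i+1}$ within $9\sqrt\epsilon\,r^*$ of the reflected point $2q_i-p_i$.

For example, start with at most $M$ points in any ball of radius $R_0$, and move each point independently by at most $R_0$. Suppose each point lands in any given ball of radius $9\sqrt\epsilon R_0$ with probability at most $c/M^2$, for a small enough $c=c(d)>0$. If $0<r^*\le R_0$, there are at most $n\cdot O(M)^{2(\ell-1)}$ candidate sequences $p_1,q_1,\dots,p_\ell$ of distinct points. Each satisfies the reflection condition with probability at most $(c/M^2)^{\ell-1}$. So with high probability, all chains at such radii have length $O(\log n)$.

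**Computational Model.** In each round, a machine computes arbitrarily on its $O(n^\delta)$ words, and sends and receives $O(n^\delta)$ words. Sorting, prefix sums and broadcasting take $O(1)$ rounds deterministically (Goodrich 1999; Goodrich, Sitchinava, and Zhang 2011).

The *one-versus-two-cycles conjecture* concerns distinguishing one cycle on $N$ vertices from two cycles on $N/2$ vertices each. It states that this needs $\Omega(\log N)$ rounds with local space $N^{1-\Omega(1)}$ and polynomially many machines (see Nanongkai and Scquizzato 2022).

## Algorithm for MPC (k, z)-Center

If $r^*=0$, the $k$ most frequent locations are optimal, and we detect this by sorting. Otherwise $r^*\ge1/2$. Let $\theta=\epsilon/200$. We try $O(\log n)$ values of $r$ in parallel, one of which satisfies $r^*\le r\le(1+\theta)r^*$. For each $r$ we try both $\rho=2-1.05\epsilon$ and $\rho=2$, so that $\rho\in[1.9,2]$.

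Let $\Gamma$ be a grid of spacing $\theta r/d$. We move every input point to a nearest grid point, which is within $\theta r$. We then measure all lengths in units of $R=(1+2\theta)r$. A *unit ball* is a ball of radius 1 centered in $\Gamma$. Distances from a unit ball are measured from its center.

The algorithm has two parameters, an integer $L\ge1$ and a real $\beta\in(0,1/4]$. Let $\Lambda=10L$, and let $B_0=O(L^d)$ bound the number of grid points in any ball of radius $2\Lambda$.

For the analysis, fix the correct guess $r$ and an optimal clustering. Moving its centers to $\Gamma$ gives an indexed family $O$ of $k$ unit balls. Each inlier $p$ lies in the ball $o(p)\in O$ of its cluster. In Lemmas 9–11 we assume:

$$\rho=2,\ \text{ or the fixed clustering has no $\epsilon$-chain of length $L$.}\tag{$*$}$$

### Ball-Enlargement Method

The first lemma describes what is lost when one enlarged ball replaces two intersecting unit balls.

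**Lemma 6.** *Let $b,o$ be unit balls with $d(b,o)\le2$. There are balls $E(b,o)\supseteq b$ and $E(o,b)\supseteq o$ of radius $\rho$, centered on the segment between $b$ and $o$, with the following property. If $p\in o\setminus E(b,o)$ and $p'\in b\setminus E(o,b)$, then $\rho<2$ and $d(p,p')\ge4-9\epsilon$.*

*Proof.* Let $t=d(b,o)$. If $t\le2(\rho-1)$, center both balls at the midpoint. They contain $b\cup o$, so there is nothing to prove. This case always applies when $\rho=2$.

Otherwise let $u=(b-o)/t$. Center $E(o,b)$ at $o+(\rho-1)u$ and $E(b,o)$ at $b-(\rho-1)u$. Put $g=t-(\rho-1)\in(0,3-\rho]$.

From $\|p'-b+gu\|>\rho$ and $\|p'-b\|\le1$ we get
$$\langle p'-b,u\rangle>\frac{\rho^2-1-g^2}{2g}.$$
By symmetry, the same bound holds for $\langle o-p,u\rangle$. Therefore
$$d(p,p')>t+\frac{\rho^2-1-g^2}{g}=\rho-1+\frac{\rho^2-1}{g}\ge\frac{4(\rho-1)}{3-\rho}\ge4-8(2-\rho)\ge4-9\epsilon.\qquad\square$$

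The second lemma lets the neighbors of a non-exposed cluster absorb it.

**Lemma 7.** *For any unit balls $b,o$, some ball of radius $\rho$ centered on the segment between them contains $b$ and every point of $o$ within distance $2.7$ of $b$.*

*Proof.* Let $t=d(b,o)$ and $g=\rho-1\in[0.9,1]$. If $t\le g$, take $B(o,\rho)$.

Otherwise let $x$ be the point of the segment at distance $g$ from $b$. Then $B(x,\rho)\supseteq b$. For $p\in o$ with $d(p,b)\le2.7$,
$$\begin{aligned}d(p,x)^2&=\Big(1-\frac gt\Big)d(p,b)^2+\frac gt\,d(p,o)^2-g(t-g)\\&\le7.29+g^2-g\Big(\frac{6.29}{t}+t\Big)\le1+\big(\sqrt{6.29}-g\big)^2<1.9^2.\end{aligned}$$
The second inequality is the AM–GM inequality. $\square$

### Cell-Reoptimization Algorithm

Let $h=\lceil16dB_0/\beta^2\rceil$ and $\eta=d/h$, so that $\eta\le\beta^2/(16B_0)$. For $j\in\{0,\dots,h-1\}$, the *walls* $W_j$ consist of all points with some coordinate congruent to $5\Lambda j$ modulo $5\Lambda h$. They divide space into half-open cubes, called *cells*.

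A given coordinate is within $2\Lambda$ of such a value for at most one $j$. Hence, for any point $x$ and uniformly random $j$,
$$\Pr[d(x,W_j)\le2\Lambda]\le\eta.\tag{1}$$

Given a set $A$ of unit balls, let $F_j=\{a\in A:d(a,W_j)\le3\}$ be the *frozen* balls. A *$j$-local solution of radius $t$* consists of $F_j$ together with a set of radius-$t$ balls chosen by each cell. Their centers are grid points within distance 1 of that cell. The *size* of the solution is its total number of balls. It *misses* a point that lies neither in a frozen ball nor in a ball chosen by the point's own cell.

A ball disjoint from $W_j$ lies in a single cell, and every center is within $\theta$ of $\Gamma$. This gives the following conversion.

> **(C)** Suppose a family $X$ consists of $F_j$ and further balls of radius at most $\rho$ that are disjoint from $W_j$. Then some $j$-local solution of radius $\rho+\theta$ has size at most $|X|$ and misses only points not covered by $X$. If all balls of $X$ are unit balls, radius 1 suffices.

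---

**Algorithm 1: CRO$(A,t,y)$**

**Input:** a set $A$ of unit balls, a radius $t\ge1$ and an outlier budget $y$.
**Output:** a set of balls of radius at most $t$.

1. **for** each $j\in\{0,\dots,h-1\}$ in parallel **do**
2. &emsp;For each nonempty cell, collect its grid points with their multiplicities, and the frozen balls that meet it.
3. &emsp;For each cell and each $i$, find by exhaustive search the $i$ balls of radius $t$ that miss the fewest points of the cell.
4. &emsp;Select one option per cell by merging trimmed lists, as in Lemma 8.
5. **return** the smallest of the $h$ solutions, with duplicate balls removed.

---

**Lemma 8.** *The output of CRO$(A,t,y)$ leaves at most $(1+\beta)y$ points uncovered. For every $j$, it is no larger than any $j$-local solution of radius $t$ that misses at most $y$ points.*

*If $L=\lceil n^\gamma\rceil$, $\beta=n^{-\gamma}/6$ and $|A|=O(n)$, then $O(\log n)$ calls can be run in parallel in $O(1)$ rounds, within the space bounds of Theorem 1.*

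*Proof.* Step 3 gives each cell a list of pairs (balls used, points missed). Place these lists at the leaves of a tree with fan-in $f$ and depth $D$, and let $\beta'=\beta/(2fD+2)$.

To *trim* a list, group its pairs by their second coordinate, using the classes $\{0\}$ and $[(1+\beta')^i,(1+\beta')^{i+1})$. In each class, keep one pair with the smallest first coordinate. Every leaf trims its list. Every internal node combines its children's lists one at a time, forming all pairwise sums and trimming after each combination.

A trim replaces a pair by one that uses no more balls and misses at most $1+\beta'$ times as many points. Each leaf's contribution passes through at most $fD+1$ trims, and $(1+\beta')^{fD+1}\le1+\beta$. The root selects a pair with the fewest balls among those missing at most $(1+\beta)y$ points. Such a pair exists, because each cell can cover all of its points. The choices are recovered from the top down. This proves the first two claims.

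For the stated parameters, $h=O(n^{(d+2)\gamma})$. A cell and its neighborhood contain $V=O(n^{d(d+3)\gamma})=O(n^{\delta/2})$ grid points. Step 2 is done by sorting and aggregation, and step 3 needs $O(V)$ space per cell.

Take $f=\lceil n^\gamma\rceil$, so that $D=O(1)$. A trimmed list has $O(n^{2\gamma}\log n)$ pairs, so a tree node needs $O(n^{3\gamma}\log n)=O(n^{\delta/2})$ space. There are at most $n$ nonempty cells. Thus $O(\log n)$ calls use total space $O(hn^{1+\delta/2}\log n)=O(n^{1+\delta})$. $\square$

### Center-Reduction Analysis

Fix a set $A$ of unit balls. Assign each inlier $p$ covered by $A$ to one ball $a(p)\in A$ that contains it. The *exchange graph* is the bipartite graph between $A$ and $O$ with an edge $a(p)o(p)$ for every such $p$. Adjacent balls are at distance at most 2.

For $Y\subseteq O$, let $N(Y)\subseteq A$ be its set of neighbors. For $a\in A$, let $O_a=\{o\in O:d(a,o)\le4L\}$.

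We call $a\in A$ *spare* if it is of at least one of the following types.

- **Type I.** We can delete $a$ and replace some other balls of $A$, one for one, by balls of radius $\rho$, so that every inlier covered by $A$ stays covered. All old and new balls involved lie inside $B(a,\Lambda)$.
- **Type II.** Some ball of $O_a$ belongs to a cluster that is not exposed.

These notions are used only in the analysis. The next lemma is the only place where chains enter.

**Lemma 9.** *Let $K\subseteq A$ and $Y\subseteq O$ satisfy $N(Y)\subseteq K$. If $a\in A\setminus K$ is not spare, then some $Y'\subseteq O_a\setminus Y$ satisfies*
$$|N(Y')\setminus(K\cup\{a\})|<|Y'|.$$

*Proof.* Suppose not. By Hall's theorem, there is a matching $\mu$ of $O_a\setminus Y$ into $A\setminus(K\cup\{a\})$. We try to delete $a$ by passing its points along this matching.

Define the *demands* as the smallest set of inliers closed under two rules.

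1. Every inlier assigned to $a$ is a demand.
2. Let $p$ be a demand with $o=o(p)\in O_a$, and let $b=\mu(o)$. If $p\notin E(b,o)$, we call $o$ *flipped*. In that case, every inlier assigned to $b$ that lies outside $E(o,b)$ is a demand.

Every demand $p$ has $a(p)\notin K$. Hence $o(p)\notin Y$, and rule 2 is well defined.

*Case 1: every demand $p$ has $o(p)\in O_a$.* Delete $a$. For each matched pair $o$ and $b=\mu(o)$, replace $b$ by $E(o,b)$ if $o$ is flipped, and by $E(b,o)$ otherwise.

A demand $p$ is covered by the replacement of $b=\mu(o(p))$. Indeed, if $o(p)$ is flipped, the replacement contains all of $o(p)$. If it is not flipped, then $p\in E(b,o(p))$ by rule 2.

Any other assigned inlier is covered by its own ball or by that ball's replacement. All balls involved lie inside $B(a,4L+4)\subseteq B(a,\Lambda)$. So $a$ is of type I, a contradiction.

*Case 2: some demand $p$ has $o(p)\notin O_a$.* Take a shortest derivation $p_1,\dots,p_m$ of such a demand, and let $o_i=o(p_i)$. The point $p_1$ is assigned to $a$. For $i<m$ we have $o_i\in O_a$ and, with $b_i=\mu(o_i)$,
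$$p_i\in o_i\setminus E(b_i,o_i),\qquad a(p_{i+1})=b_i,\qquad p_{i+1}\notin E(o_i,b_i).$$

The $o_i$ are distinct, since a repetition would give a shorter derivation. Following the edges of the exchange graph gives $4L<d(a,o_m)\le4m-2$. Hence $m>L$.

By Lemma 6, $\rho<2$ and $d(p_i,p_{i+1})\ge4-9\epsilon$ for all $i<m$. The edge $b_io_i$ comes from an inlier $q_i$ in the cluster of $o_i$. Since $q_i,p_{i+1}\in b_i$, we have $d(q_i,p_{i+1})\le2$.

Now undo the scaling and rounding. The first distance is at least $(4-9\epsilon)R-2\theta r\ge(4-9\epsilon)r^*$. The second is at most $2R+2\theta r\le(2+\epsilon)r^*$. The clusters of $o_1,\dots,o_L$ are exposed, because $a$ is not of type II. They therefore form an $\epsilon$-chain of length $L$, contradicting $(*)$. $\square$

It follows that only spare balls are costly to freeze.

**Lemma 10.** *For every $j$, there is a family $X_j$ of balls from $A$ and $O$ with the following properties.*

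1. *$X_j$ contains $F_j$, and its other balls are disjoint from $W_j$.*
2. *$|X_j|\le k+s_j$, where $s_j$ is the number of spare balls in $F_j$.*
3. *$X_j$ contains every $o\in O$ with $d(o,W_j)>\Lambda$.*
4. *Every inlier $p$ has $o(p)\in X_j$ or $a(p)\in X_j$, unless $p$ is uncovered by $A$ and $d(p,W_j)\le\Lambda$.*

*Proof.* Start with $K=Y=\emptyset$, and process the balls $a\in F_j$ one at a time.

- If $a\in K$, do nothing.
- Otherwise, if $a$ is spare, add it to $K$.
- Otherwise, take $Y'$ from Lemma 9. Add $Y'$ to $Y$, and add $N(Y')\cup\{a\}$ to $K$.

The invariant $N(Y)\subseteq K$ is preserved. In the third case, $K$ grows by at most $|Y'|$. At the end, $F_j\subseteq K$ and $|K|\le|Y|+s_j$. Moreover, every ball of $Y$ is within $4L+3$ of $W_j$. Let
$$X_j=K\cup\{o\in O\setminus Y:d(o,W_j)>1\}.$$
Properties 1–3 follow directly.

For property 4, suppose $o(p)\notin X_j$. Then $o(p)\in Y$ or $d(o(p),W_j)\le1$. In both cases $d(p,W_j)\le4L+4\le\Lambda$. If $A$ covers $p$, then $a(p)\in N(Y)$ in the first case and $a(p)\in F_j$ in the second. Either way, $a(p)\in K$. $\square$

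We can now prove the dichotomy.

**Lemma 11.** *Suppose that $|A|=k+e$ with $e\ge1$, and that $A$ leaves at most $(1+3\beta)z$ points uncovered. Then at least one of the following holds.*

- *CRO$(A,1,(1+\beta)z)$ returns at most $k+\beta e$ balls.*
- *CRO$(A,\rho+\theta,(1+4\beta)z)$ returns at most $k$ balls.*

*Proof.* Let $S$ be the number of spare balls. One of the two types includes at least $S/2$ of them. Greedily choose a set $Q$ of balls of that type at pairwise distance more than $2\Lambda$. Then $|Q|\ge S/(2B_0)$.

By (1) and Markov's inequality, each of the following statements fails for at most a quarter of the values of $j$.

- (a) $s_j\le4\eta S$.
- (b) At most $4\eta\cdot2z\le\beta z$ points uncovered by $A$ lie within $\Lambda$ of $W_j$.
- (c) At most $4\eta|Q|\le|Q|/2$ balls of $Q$ lie within $2\Lambda$ of $W_j$.

Fix a $j$ satisfying all three. Let $Q'$ be the set of balls of $Q$ farther than $2\Lambda$ from $W_j$, so $|Q'|\ge S/(4B_0)$. The regions $B(a,\Lambda)$ for $a\in Q'$ are pairwise disjoint, and each is farther than $\Lambda$ from $W_j$.

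By Lemma 10, $X_j$ has at most $k+4\eta S$ balls and leaves at most $(1+\beta)z$ points uncovered. In each case below we exhibit a suitable family of balls. The conclusion then follows from (C) and Lemma 8.

*Case 1: $4\eta S\le\beta e$.* The family $X_j$ gives the first alternative.

*Case 2: $Q$ is of type II.* For each $a\in Q'$, choose $o\in O_a$ whose cluster is not exposed. After rounding, every point of this cluster is within $2.7$ of another ball of $O$, because $2.7r^*+2\theta r\le2.7R$. Any such ball is within $3.7$ of $o$.

By property 3, these balls and $o$ all belong to $X_j$. Delete $o$, and enlarge these balls toward $o$ using Lemma 7. The cluster of $o$ stays covered. The change takes place inside $B(a,4L+6)\subseteq B(a,\Lambda)$, so the changes for different $a$ do not interact.

By property 4, the resulting family still leaves at most $(1+\beta)z$ points uncovered. Its size is at most $k+4\eta S-S/(4B_0)\le k$. This gives the second alternative.

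*Case 3: $Q$ is of type I and $4\eta S>\beta e$.* Here
$$|Q'|\ge\frac{S}{4B_0}>\frac{\beta e}{16B_0\eta}\ge\frac e\beta.$$

Choose the $e$ balls $a\in Q'$ whose regions $B(a,\Lambda)$ contain the fewest points of $Z^*$. The regions are disjoint, so the chosen ones contain at most $ez/|Q'|\le\beta z$ such points in total.

Apply the corresponding $e$ deletions to $A$. Only those points of $Z^*$ can become uncovered, and $F_j$ is unchanged. We obtain $k$ balls that leave at most $(1+4\beta)z$ points uncovered. This gives the second alternative. $\square$

### MPC-Below-Two Algorithm

---

**Algorithm 2: MPCBT$(P,k,z,L,\beta)$**

**Input:** a $(k,z)$-center instance with $r^*>0$, and parameters $L$ and $\beta$.
**Output:** at most $k$ centers.

1. **for** each guess $r$ and each $\rho\in\{2-1.05\epsilon,\,2\}$ in parallel **do**
2. &emsp;Round $P$. Let $A$ contain one unit ball at each occupied grid point.
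3. &emsp;**repeat** $\lceil\log n/\log(1/\beta)\rceil+1$ times:
4. &emsp;&emsp;If $|A|\le k$, record $A$ and stop this branch.
5. &emsp;&emsp;$C\leftarrow$ CRO$(A,\rho+\theta,(1+4\beta)z)$. If $|C|\le k$, record $C$ and stop this branch.
6. &emsp;&emsp;$A\leftarrow$ CRO$(A,1,(1+\beta)z)$.
7. **return** the centers recorded by the branch with the smallest value of $(\rho+\theta)R+\theta r$.

---

*Proof of Theorem 1.* Set $L=\lceil n^\gamma\rceil$ and $\beta=n^{-\gamma}/6$.

By Lemma 8, $A$ always leaves at most $(1+\beta)^2z\le(1+3\beta)z$ points uncovered. Every recorded solution leaves at most
$$(1+\beta)(1+4\beta)z\le(1+6\beta)z=(1+n^{-\gamma})z$$
points uncovered. On the original points, its radius is at most $(\rho+\theta)R+\theta r$.

Consider a branch with the correct guess in which $(*)$ holds. The initial surplus $|A|-k$ is less than $n$. By Lemma 11, an iteration that does not stop multiplies the surplus by at most $\beta$. The surplus is an integer, so the branch records a solution. Its radius bound satisfies
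$$\big((\rho+\theta)(1+2\theta)+\theta\big)r\le(\rho+10\theta)r^*=(\rho+0.05\epsilon)r^*.$$
The choice $\rho=2-1.05\epsilon$ proves part 1, and $\rho=2$ proves part 2.

There are $O(1/\gamma)$ iterations. Each increases $|A|$ by at most $n$, since one ball per occupied grid point is always an option. So $|A|=O(n)$ throughout, and Lemma 8 gives the round and space bounds. $\square$

**Corollary 12.** *Fix $d$, $L$, $\epsilon\in(0,0.09]$ and $\xi\in(0,1]$. Suppose some optimal clustering has no $\epsilon$-chain of length $L$. Then a $(2-\epsilon)$-approximation with $k$ centers and at most $(1+\xi)z$ outliers can be computed deterministically in $n\,\mathrm{polylog}(n)$ sequential time.*

*Proof.* Run Algorithm 2 with $\beta=\xi/6$. Both $h$ and the number of grid points per cell are constant. There are $O(\log n)$ branches and $O(\log n)$ iterations, and $|A|=O(n\log n)$. Merging along a binary tree keeps each list at length $O(\log^2n)$. The correctness proof is unchanged. $\square$

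## Lower Bounds for (k, z)-Center

Both reductions start from non-crossing paths in the integer lattice. Let $K\ge\max\{30,10/\epsilon\}$ be an integer constant. We scale the drawing by $100K$ and replace each bend by a quarter circle of radius $K$. In Theorem 3, the junctions where paths share an endpoint are left unrounded.

We use the following property of the resulting curves.

> **(W)** Suppose two points of the curves are at distance $t\le4$. Then either they are joined along one curve by an arc of length at most $t+1/K$, or they lie on two straight segments leaving a common junction.

To see this, note that disjoint lattice edges are at least $100K$ apart after scaling. So, apart from the junction case, both points lie on one segment, or on one rounded bend and its two incident segments. The tangent turns by at most $90^\circ$ there, so the connecting arc has length $\ell\le4\sqrt2<6$. The curvature is at most $1/K$, and hence $t\ge\ell\cos(3/K)\ge\ell-1/K$.

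In both reductions we finally round all coordinates to multiples of $1/(2K)$. This changes each distance by at most $1/K$, and gives integer coordinates after scaling.

### Long Chains in Three Dimensions

*Proof of Theorem 2.* We are given a graph that is either one cycle or two cycles, with vertices and edges each numbered $1,\dots,N$.

*The drawing.* Represent vertex $v$ by the segment from $(2v,0,0)$ to $(2v+1,0,0)$. Assign one endpoint of this segment to each edge at $v$. An edge $e$ whose assigned endpoints have first coordinates $x$ and $x'$ is drawn as
$$(x,0,0)\to(x,e,0)\to(x,e,1)\to(x',e,1)\to(x',e,0)\to(x',0,0).$$
Each first coordinate is assigned to only one edge, and the line $\{(\cdot,e,1)\}$ is used only by $e$. So the input cycles become disjoint simple lattice cycles. Scale them and round their bends.

*The sites.* Cut the curves at the midpoints of the vertex segments, which leaves one arc per edge. Choose two distinct edges uniformly at random. Divide each arc into equal pieces of length in $[2-1/K,2]$. Use an odd number of pieces for the two chosen edges and an even number for all others. Either parity is possible, since each arc has length at least $100K$.

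Call the division points *sites*. Their number $M=O(N^2)$ is even, and we set $k=M/2$. After coordinate rounding, consecutive sites are at distance at most $2+1/K$. By (W), all other pairs are at distance at least $4-4/K$.

*The gap.* If there is one cycle, pairing consecutive sites covers them all with $k$ balls of radius $1+1/(2K)$.

If there are two cycles, then with probability at least $1/2$ the chosen edges lie in different cycles. Both curves then carry an odd number of sites. A ball of radius less than $2-2/K$ contains at most two sites, and two only if they are consecutive. A cover by $k$ such balls would be a perfect matching of two odd cycles, which is impossible.

*The instance.* Repeat every site $2z+1$ times, and add $z$ distant isolated points. A solution that discards at most $2z$ points must then cover every site. Choose $z$ so that $n=\Theta(N^{1/(2\delta)})$, which is possible because $\delta<1/4$. The local space is $O(\sqrt N)$, the total space is $\mathrm{poly}(N)$, and $k=O(n^{4\delta})$. The instance can be built in $O(1)$ rounds by sorting, prefix sums and broadcasting.

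Run the assumed algorithm, and accept if every site is at distance less than $2-2/K$ from a returned center. This test takes $O(1)$ rounds with polynomial total space. Since $(2-\epsilon)(1+1/(2K))<2-2/K$, one cycle is accepted with probability at least $2/3$. Two cycles are accepted with probability at most $1/2$.

Thus $O(\log N)$ parallel repetitions distinguish the two cases with high probability. By the conjecture, the algorithm uses $\Omega(\log N)=\Omega(\log n)$ rounds. $\square$

The same proof applies to $z=0$, if we pad the instance only by repeating sites.

### Centers Restricted to Input Points

*Proof of Theorem 3.* Deciding whether a planar graph $G$ of maximum degree 3 has a vertex cover of size at most $k_0$ is NP-hard (Garey and Johnson 1977). Draw $G$ in a polynomial-size grid with internally disjoint lattice paths as edges (Valiant 1981). Scale the drawing and round its bends.

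Divide the curve of each edge $e$ into $2m_e$ equal pieces of length in $[1-1/K,1]$, where $m_e\ge3$ is odd. Label the division points alternately as *facilities* and *clients*, starting and ending with facilities.

The facilities are the vertices of a subdivision $G'$ of $G$, and the clients correspond to its edges. Subdividing an edge twice raises the vertex cover number by exactly one. So $G$ has a vertex cover of size at most $k_0$ if and only if $G'$ has one of size at most
$$k=k_0+\sum_e\frac{m_e-1}{2}.$$

Let $z$ be the number of facilities. The instance contains each facility once and each client $2z+1$ times. A vertex cover of $G'$ of size at most $k$ gives a solution of radius at most $1+1/K$ that discards only facilities.

Conversely, a solution that discards at most $2z$ points covers every client. Suppose its radius is less than $2-4/K$. Before coordinate rounding, each client is then at distance less than $2-3/K$ from its center. By (W), one of two cases holds.

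- The client and its center are at most one piece apart on the same curve.
- They are $i\ge1$ and $j\ge1$ pieces from a common junction, on different segments. Their distance is then at least $(1-1/K)\sqrt{i^2+j^2}$, which forces $i=j=1$.

Hence a center at a facility covers only the clients incident with that facility. A center at a client covers only itself and, if it is adjacent to a junction, other clients incident with that junction. So the clients covered by any one center are all incident with a single vertex of $G'$. These vertices form a vertex cover of size at most $k$.

Since $(2-\epsilon)(1+1/K)<2-4/K$, the theorem follows. $\square$

## Conclusion

In every fixed dimension, a constant-round fully-scalable algorithm beats ratio 2 for $(k,z)$-center with $k$ centers and $(1+o(1))z$ outliers, unless every optimal clustering contains a polynomially long chain. From dimension 3 on, such chains are a true barrier under the one-versus-two-cycles conjecture.

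Three questions remain. Can the chain condition be dropped in constant rounds in the plane? Can the outlier budget be met exactly for all $z$? Can the constant-round algorithm use only polynomial local time?
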